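# An approximation scheme for expected utility knapsack when values have a positive floor and bounded variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of items with random, arbitrarily dependent values, under a knapsack constraint, so that the expected concave utility of their total is largest. As in the work of Yu and Ahmed, the values are bounded away from zero, have bounded variance, and are known through samples. Under these assumptions we improve the approximation ratio to $1-\epsilon$ for every fixed $\epsilon>0$, and reduce the sample size from cubic to logarithmic in the number of items. The exponent of the running time is $O(1/\epsilon^2)$ for general concave utility and $O(1/\epsilon)$ for power utility. Both orders are optimal under the randomized Gap Exponential Time Hypothesis. We also show that the ratio stated by Yu and Ahmed for general increasing submodular functions is unattainable, and determine the correct one.

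*Keywords:* Expected utility, Knapsack problem, Approximation scheme, Sample average approximation, Hardness of approximation

*2020 MSC:* 90C15, 68W25

## 1. Introduction

This paper asks how well the expected utility knapsack problem can be approximated from samples. An instance has items $\mathcal U=\{1,\dots,n\}$, positive integer weights $b_i$, a capacity $B$, and a random vector $\tilde a\ge 0$ of values. The utility function $f:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave, with $f(0)=0$ and $f\not\equiv0$. Writing $x(S)=\sum_{i\in S}x_i$, the problem is

$$\max_{S\subseteq\mathcal U}\ \{F(S):=\mathbb E[f(\tilde a(S))]\mid b(S)\le B\}.\tag{SP}$$

We can draw independent copies of $\tilde a$. Its coordinates may depend on each other in any way.

Yu and Ahmed [1] study (SP) under two hypotheses: every nonempty set has utility at least 1 in every realization, and $\operatorname{Var}[\tilde a_i]\le\sigma^2$ for a constant $\sigma$. They draw $O(n^2(n+\log\frac1\gamma)/\epsilon^2)$ samples, where $2\gamma$ is the failure probability, and run a greedy algorithm on the sample average. Their stated ratio is

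$$(1-e^{-\min(\alpha,\alpha')})(1-\epsilon)-\epsilon$$

[1, Theorem 8]. Here $\alpha'\ge1$ controls the amount of enumeration, while $\alpha>1$ is determined by the instance and can be arbitrarily close to 1. For power utility $f(t)=t^p$, $0<p<1$, their explicit ratio tends to $1-1/e$, up to $\epsilon$, as $B$ grows [1, Theorem 10].

Other work also gives constants above $1-1/e$. Yoshida [2] obtains $1-c/e-\epsilon$ over a knapsack for submodular functions of curvature $c$. Makarychev and Sviridenko [3] treat sums of concave functions of nonnegative linear forms, over constraints that admit independent or negatively associated rounding. Their ratio is $\inf_{t>0}\mathbb E[f(t\Pi)]/f(t)$, where $\Pi$ is Poisson with mean 1. This is about $0.773$ for $f(t)=\sqrt t$, and is $1-1/e$ for exponential utility. Barman, Fawzi and Fermé [4] show that for power utility and unrestricted values it is NP-hard to beat this ratio by a constant.

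We show that the two hypotheses of [1] remove this barrier. We use only that each value has a known floor $\ell_i>0$ and standard deviation at most $\kappa\ell_i$. For a fixed $f$, the setting of [1] is the case $\ell_i=f^{-1}(1)$ and $\kappa=\sigma/f^{-1}(1)$. There are three contributions.

**Logarithmic sample size:** For fixed $\kappa$, we show that $O(\epsilon^{-2}\log\frac n{\epsilon\gamma})$ clipped samples estimate $F(S)$ within relative error $\epsilon$ for all $S$ at once. Without clipping, the sample average method can need $\Omega(n)$ samples.

**An approximation scheme:** Our main result, Theorem 8, gives ratio $1-\epsilon$ in time $(n(1+\kappa)/\epsilon)^{O(1+\kappa^2/\epsilon^2)}$. For the utilities $t^p$, $\log(1+t)$ and $1-e^{-\lambda t}$, the exponent drops to $O(1+\kappa^2/\epsilon)$. The capacity is never exceeded. For power utility a polynomial time approximation scheme (PTAS) exists even without floors, provided the coefficients of variation are bounded.

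**Lower bounds:** Under randomized Gap-ETH, the first exponent is optimal for general utility and the second for power utility, up to constant factors and for small $\epsilon$. The sample size is optimal up to a constant factor when $\epsilon\le\min\{\kappa,1\}/12$ and $n\ge\kappa/\epsilon$. Our scheme uses the form of the expected utility objective, and some such structure is needed. Indeed, the ratio $1-e^{-\alpha}$ stated in [1, Theorem 6] for all increasing submodular functions is incorrect. The best ratio for deterministic algorithms with polynomially many value queries is $\max\{1-1/e,\,1-1/\alpha\}$. None of our proofs relies on [1].

Several other results are related. For independent values, a PTAS was given by Bhalgat and Khanna [5] and by Li and Deshpande [6]. The preprint version of [1] has a fully polynomial scheme for a special case with a fixed finite set of scenarios. Closest in spirit is the work of Bai, Noble and Bilmes [7], who round a concave relaxation and obtain a ratio that tends to 1 as the rank of a matroid constraint grows. They need explicitly given coefficients of comparable size. We know of no earlier PTAS under the hypotheses of [1].

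We borrow several techniques. The algorithm uses the scaling of Ibarra and Kim [8] and a version of the pipage rounding of Ageev and Sviridenko [9]. Its error estimate resembles Maurey's proof of the approximate Carathéodory theorem (see [10]). Medians and clipping are standard tools for heavy tails [11], and sample sizes logarithmic in the dimension are known for other stochastic programs with $\ell_1$ geometry [12, 13]. The running time lower bound combines a covering gap in the style of Feige [14] with the usual grouping of a formula into a few large parts (see [15]).

## 2. Sample Average Approximation

In this section we replace (SP) by an instance with few scenarios. The following assumption is in force unless we say otherwise.

**Assumption 1.** Numbers $\kappa\ge0$ and $\ell_1,\dots,\ell_n>0$ are given such that $\tilde a_i\ge\ell_i$ almost surely and $\operatorname{Var}[\tilde a_i]\le\kappa^2\ell_i^2$ for every $i$.

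Derivatives of concave functions are right derivatives. Since $f$ is concave and $f(0)=0$,

$$0\le f'(t)\le \frac{f(t)}t\le \frac{f(s)}s\qquad(0<s\le t).\tag{1}$$

If $\kappa=0$, one sample reveals the instance, so let $\kappa>0$. Fix $\delta,\gamma\in(0,\frac12]$ and put

$$T=\frac{\kappa^2}{\delta},\qquad \Gamma=1+\frac{\kappa^2}{\delta^2},\qquad N=\Big\lceil320\,\Gamma\ln\frac{12n\Gamma}\gamma\Big\rceil .$$

First draw $N_0$ samples, where $N_0$ is the least odd integer above $8\ln(3n/\gamma)$. Let $\nu_i$ be the median of their $i$-th coordinates, and let $\tilde c_i$ be the point of $[\nu_i-T\ell_i,\nu_i+T\ell_i]$ nearest to $\tilde a_i$. Then use $N$ fresh samples to obtain independent copies $c^1,\dots,c^N$ of $\tilde c$. The clipped sample average problem is

$$\max_{S\subseteq\mathcal U}\Big\{F^N(S):=\frac1N\sum_{r=1}^Nf(c^r(S))\ \Big|\ b(S)\le B\Big\}.\tag{SA}$$

**Lemma 2.** *With probability at least $1-\gamma$, both of the following hold.*

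*(i) The uniform distribution on $c^1,\dots,c^N$ satisfies Assumption 1 with the same floors and with $4\kappa$ in place of $\kappa$.*

*(ii) $|F^N(S)-F(S)|\le4\delta F(S)$ for every $S\subseteq\mathcal U$.*

*Proof.* By Chebyshev's inequality, a sample of $\tilde a_i$ is farther than $2\kappa\ell_i$ from its mean with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-N_0/8}\le\gamma/(3n)$. Condition on a first batch in which this happens for no $i$. Then $\mathbb E(\tilde a_i-\nu_i)^2\le5\kappa^2\ell_i^2$.

Since $\tilde c_i$ lies between $\tilde a_i$ and $\nu_i$, we have $\tilde c_i\ge\ell_i$. The variables $z_i=(\tilde c_i-\nu_i)/\ell_i$ satisfy $|z_i|\le T$ and $\mathbb Ez_i^2\le5\kappa^2$. Write $z^r$ for the copy of $z$ given by $c^r$, and $\mathbb E_N$ for the average over $r$.

The variable $z_i^2/T^2$ lies in $[0,1]$ and has mean at most $5\delta^2/\kappa^2$. Using $e^u\le1+(e-1)u$ on $[0,1]$ and Markov's inequality,

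$$\Pr\{\mathbb E_Nz_i^2>16\kappa^2\}\le\exp\big((5(e-1)-16)N\delta^2/\kappa^2\big)\le\frac\gamma{3n}.$$

So (i) fails with probability at most $\gamma/3$.

For (ii) we first bound the bias. The inequality $(u-s)^+\le u^2/(4s)$ gives $\mathbb E|\tilde c_i-\tilde a_i|\le\frac54\delta\ell_i$. For nonempty $S$, both $\tilde c(S)$ and $\tilde a(S)$ are at least $\ell(S)$, so (1) yields

$$|\mathbb Ef(\tilde c(S))-F(S)|\le\tfrac54\delta f(\ell(S)).\tag{2}$$

Next we bound the sampling error. For a 1-Lipschitz function $\varphi$ let

$$D_\varphi=\sup_{w}\big|\mathbb E_N\varphi(w\cdot z)-\mathbb E\varphi(w\cdot z)\big|,$$

where $w$ ranges over probability vectors in $\mathbb R^n$. We may assume $\varphi(0)=0$. Let $\chi_1,\dots,\chi_N$ be independent uniform signs. The contraction inequality [16, Theorem 4.12] states that for bounded $A\subset\mathbb R^N$ and convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$,

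$$\mathbb E\,\Phi\Big(\tfrac12\sup_{t\in A}\Big|\sum_r\chi_r\varphi(t_r)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{t\in A}\Big|\sum_r\chi_rt_r\Big|\Big).$$

Put $\lambda=\delta/(160\kappa^2)$, so that $4\lambda T\le1$. Symmetrization, contraction, and the bound $\cosh u\le1+u^2$ for $|u|\le1$ give

$$\begin{aligned}\mathbb Ee^{\lambda ND_\varphi}&\le\mathbb E\exp\Big(2\lambda\sup_w\Big|\sum_r\chi_r\varphi(w\cdot z^r)\Big|\Big)\le\mathbb E\exp\Big(4\lambda\max_i\Big|\sum_r\chi_rz_i^r\Big|\Big)\\&\le2\sum_i\big(\mathbb E\cosh(4\lambda z_i)\big)^N\le2n\,e^{80N\lambda^2\kappa^2}.\end{aligned}$$

Hence $\Pr\{D_\varphi>\delta\}\le2n\exp(-N\delta^2/(320\kappa^2))\le\gamma/(6\Gamma)$.

Apply this to $\varphi_\theta(t)=\min\{t,\theta\}$ for each multiple $\theta$ of $\delta$ in $[-T,T]$. There are at most $2\Gamma$ of these, so with probability at least $1-\gamma/3$ all satisfy $D_{\varphi_\theta}\le\delta$. Assume this event. Changing $\theta$ by at most $\delta$ changes $\varphi_\theta$ by a function of constant sign and absolute value at most $\delta$. Thus $D_{\varphi_\theta}\le2\delta$ for every $\theta\in[-T,T]$.

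Now let $g$ be any concave, nondecreasing, 1-Lipschitz function. Put $\theta(u)=\sup\{s\in[-T,T):g'(s)>u\}$, with $\sup\emptyset=-T$. For $t\in[-T,T]$,

$$g(t)=g(-T)+\int_0^1\big(\min\{t,\theta(u)\}+T\big)\,du.$$

Therefore $D_g\le2\delta$ for all such $g$ simultaneously.

Given $S\ne\emptyset$, let $f_S(t)=f(t)$ for $t\ge\ell(S)$, and $f_S(t)=tf(\ell(S))/\ell(S)$ for all smaller real $t$. By (1), the function

$$g(t)=\frac{f_S(\nu(S)+\ell(S)t)}{f(\ell(S))}$$

is concave, nondecreasing and 1-Lipschitz. Take $w_i=\ell_i/\ell(S)$ on $S$ and $w_i=0$ elsewhere. Then $g(w\cdot z)=f(\tilde c(S))/f(\ell(S))$, so

$$|F^N(S)-\mathbb Ef(\tilde c(S))|\le2\delta f(\ell(S)).$$

Together with (2) and $F(S)\ge f(\ell(S))$, this proves (ii). The three failure probabilities sum to at most $\gamma$. $\square$

Approximate solutions now transfer from (SA) to (SP).

**Theorem 3.** *On the event of Lemma 2, every $\beta$-approximate solution of (SA) is a $(\beta-8\delta)$-approximate solution of (SP).*

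*Proof.* Let $S$ be such a solution and let $S^*$ be optimal for (SP). Then

$$F(S)\ge F^N(S)-4\delta F(S^*)\ge\beta F^N(S^*)-4\delta F(S^*)\ge(\beta-8\delta)F(S^*).\qquad\square$$

**Remark 4.** Clipping cannot be omitted. Take $f(t)=t$, $b_i=B=1$ and $N\le(n-1)/16$. Item 1 has value 4. The other values are independent, equal to $1+4N$ with probability $1/(16N^2)$ and to 1 otherwise. Assumption 1 holds with $\ell_i=\kappa=1$. With probability at least $1-1/e$, one of the other items has average at least 5 over $N$ unclipped samples. The sample optimum then has true value at most $5/4$.

## 3. Expected Utility Maximization over a Knapsack

We now solve the problem when the scenarios are listed. Until Section 3.2, $c$ is a random vector that is uniform on $N$ given scenarios and satisfies Assumption 1. We identify sets with their incidence vectors and write

$$\mu=\mathbb Ec,\qquad\xi=c-\mu,\qquad G(y)=\mathbb Ef(c\cdot y),\qquad\|Z\|=(\mathbb EZ^2)^{1/2}.$$

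The problem is

$$\mathrm{OPT}=\max\{G(y)\mid y\in\{0,1\}^n,\ b\cdot y\le B\}.\tag{P}$$

By Minkowski's inequality,

$$\|\xi\cdot y\|\le\kappa\,\ell\cdot y\qquad(y\ge0).\tag{3}$$

The algorithm cuts the items into a few blocks and prescribes, almost exactly, the mean and the floor that each block contributes. It then maximizes $G$ over the convex hull of the sets that meet these prescriptions. Rounding inside this hull essentially changes only the noise $\xi\cdot y$, and each block that needs rounding carries little noise.

The parameters are an integer $K\ge2$ and $\eta\in(0,\frac12]$. A *guess* has three parts.

1. Values $\ell_{\max}\in\{\ell_1,\dots,\ell_n\}$ and $\mu_{\max}\in\{\mu_1,\dots,\mu_n\}$. Items with $\ell_i>\ell_{\max}$ or $\mu_i>\mu_{\max}$ are discarded. The others receive the positive integers
$$\hat\ell_i=\Big\lceil\frac{nK\ell_i}{\ell_{\max}}\Big\rceil,\qquad\hat\mu_i=\Big\lceil\frac{2n(1+\kappa)\mu_i}{\eta\mu_{\max}}\Big\rceil.$$
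2. A partition of the remaining items, in index order, into $J\le2K+1$ intervals $I_1,\dots,I_J$, called *blocks*.
3. Integers $0\le u_j\le\hat\ell(I_j)$ and $0\le v_j\le\hat\mu(I_j)$ for each block.

For a guess, define

$$\mathcal C_j=\{A\subseteq I_j:\hat\ell(A)=u_j,\ \hat\mu(A)=v_j\},\qquad P=\operatorname{conv}\mathcal C_1+\dots+\operatorname{conv}\mathcal C_J.$$

For $y\in P$, let $y^j$ be its part supported on $I_j$. Let $\ell_{\min}=\min_i\ell_i$. Let $\bar f$ be the piecewise linear interpolant of $f$ at $0$ and at $\ell_{\min}(1+\eta)^k$, $k=0,1,\dots$, up to the first such point above every scenario total.

**Algorithm 1: Guess, relax and enumerate**

> Set $S=\emptyset$.
>
> For each guess such that $\{y\in P:b\cdot y\le B\}$ is nonempty:
>
> 1. Find $x$ maximizing $\mathbb E\bar f(c\cdot y)$ over $\{y\in P:b\cdot y\le B\}$.
> 2. Write each $x^j$ as a convex combination of a family $\mathcal D_j\subseteq\mathcal C_j$ of polynomial size.
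> 3. For each $X\in\mathcal D_1+\dots+\mathcal D_J$, set $S=X$ if $b\cdot X\le B$ and $G(X)>G(S)$.
>
> Return $S$.

Throughout, running times omit a factor polynomial in the bit length of the numbers involved. We treat evaluations of $f$ as exact. Evaluations with relative error $O(\eta)$ would cost another $O(\eta)$ in the ratio, with $\bar f$ taken as the least concave majorant of the computed points.

The guarantee improves for utility functions of the following kind.

**Definition 5.** For $R>0$, the function $f$ is *$R$-regular* if it is twice continuously differentiable on $[\ell_{\min},\infty)$ and $-t^2f''(t)\le Rf(t)$ there.

The function $t^p$ is $p(1-p)$-regular. The functions $\log(1+t)$ and $1-e^{-\lambda t}$, $\lambda>0$, are 1-regular. By (1), any twice continuously differentiable utility with relative risk aversion $-tf''/f'\le R$ is $R$-regular.

**Theorem 6.** *Under Assumption 1, Algorithm 1 runs in time $(nK(1+\kappa)/\eta)^{O(K)}N^{O(1)}$ and solves (P) with ratio at least*

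$$1-2\eta-\frac{13\kappa}{\sqrt K}.$$

*If $f$ is $R$-regular, the ratio is also at least $1-2\eta-56R\kappa^2/K$.*

### 3.1. Proof of Theorem 6

We begin with the running time. The sets in $\mathcal C_j$ correspond to source–sink paths in a layered acyclic graph, whose nodes record a position in $I_j$ and the current totals of $\hat\ell$ and $\hat\mu$. This graph has size polynomial in $nK(1+\kappa)/\eta$, and $\operatorname{conv}\mathcal C_j$ is a linear image of its unit flow polytope.

Since $\bar f$ is concave with polynomially many pieces, Step 1 is a linear program of polynomial size. Step 2 is a decomposition of a flow into paths. The number of guesses and the number of sets in Step 3 are both $(nK(1+\kappa)/\eta)^{O(K)}$, which gives the time bound.

For the ratio it suffices to analyze one guess. Let $S^*$ be optimal. We may assume $S^*\ne\emptyset$. Put $L=\ell(S^*)$, and let $\ell_{\max}$ and $\mu_{\max}$ be the maxima over $S^*$.

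Scan $S^*$ in index order, and mark an item whenever it makes the running total of $\ell$ reach or pass a new positive multiple of $L/K$. At most $K$ items are marked. Each marked item forms its own block. The remaining items fall into at most $K+1$ maximal runs, which we call *free* blocks. A free block satisfies $\ell(S^*\cap I_j)\le L/K$.

Let $u_j$ and $v_j$ be the totals of $S^*\cap I_j$, so that $S^*\in P$. For a marked block, $\mathcal C_j$ has one member. Define

$$L_0=\min_{y\in P}\ell\cdot y,\qquad M=\max_{y\in P}\mu\cdot y,\qquad s=\frac{4\kappa L_0}K.$$

The vertices of $P$ are nonempty sets, so $L_0\ge\ell_{\min}$. Two sets with the same $\hat\ell$-total have $\ell$-totals within $\ell_{\max}/K\le L/K$ of each other. Since $K\ge2$, this gives $L\le2L_0$ and $\ell\cdot y\le2L_0$ on $P$. It also gives $\ell\cdot y^j\le2L/K$ for free blocks. By (3), every $y\in P$ satisfies

$$\|\xi\cdot y\|\le Ks/2,\qquad\|\xi\cdot y^j\|\le s\quad\text{for free }j.\tag{4}$$

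Likewise, $M-\mu\cdot y\le\eta\mu_{\max}/(2(1+\kappa))$ on $P$, and $\mu_{\max}\le M$. Hence $\mu\cdot y\ge M/2$ and

$$0\le M-\mu\cdot y\le\frac{\eta}{1+\kappa}\,\mu\cdot y.\tag{5}$$

By (1), $f(t)/(1+\eta)\le\bar f(t)\le f(t)$ for $t\ge\ell_{\min}$ in the interpolation range. So the point $x$ found in Step 1 satisfies

$$G(x)\ge(1-\eta)\mathrm{OPT}.\tag{6}$$

We next remove the small variation of the mean over $P$. Put $H(y)=\mathbb Ef(M+\xi\cdot y)$. On $P$ we have $M+\xi\cdot y\ge c\cdot y\ge\ell\cdot y\ge L_0$. By (1) and (3),

$$\begin{aligned}(\mu\cdot y)\,\mathbb Ef'(c\cdot y)&=\mathbb E[(c\cdot y)f'(c\cdot y)]-\mathbb E[(\xi\cdot y)f'(c\cdot y)]\\&\le G(y)+\kappa f(\ell\cdot y)\le(1+\kappa)G(y).\end{aligned}$$

Concavity gives $H(y)-G(y)\le(M-\mu\cdot y)\mathbb Ef'(c\cdot y)$. With (5), we obtain

$$G(y)\le H(y)\le(1+\eta)G(y)\qquad(y\in P).\tag{7}$$

The next lemma finds a good set among those inspected in Step 3.

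**Lemma 7.** *For every vector $g\in\mathbb R^n$ there are $y\in P$ and $X\in\mathcal D_1+\dots+\mathcal D_J$ such that $b\cdot X\le B$,*

$$\|\xi\cdot(y-x)\|^2-g\cdot(y-x)\le3Ks^2,\qquad\text{and}\qquad\|\xi\cdot(X-y)\|\le2s.$$

*Proof.* Define

$$\Psi(y)=\|\xi\cdot(y-x)\|^2-g\cdot(y-x)-2\sum_{j\text{ free}}\|\xi\cdot y^j\|^2.$$

A choice of convex weights on each $\mathcal D_j$ determines a point $y\in P$. Among the choices with $b\cdot y=b\cdot x$, take one that minimizes $\Psi(y)$ and, subject to that, has the fewest positive weights. Then $\Psi(y)\le\Psi(x)\le0$. The first inequality follows from (4), because $2(K+1)\le3K$.

Suppose two different blocks each have at least two positive weights. Both blocks are free. In each we may shift weight, in either direction, between two members of positive weight. Keeping $b\cdot y$ fixed is one homogeneous linear equation in the two shifts, so it has a nonzero solution.

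Along this solution the point moves as $y+t(d+d')$, with $d$ and $d'$ supported on the two blocks. The coefficient of $t^2$ in $\Psi$ is

$$\|\xi\cdot(d+d')\|^2-2\|\xi\cdot d\|^2-2\|\xi\cdot d'\|^2\le0.$$

A concave function with an interior minimum on a segment is constant there. We can therefore move until a weight vanishes without changing $\Psi$, which contradicts our choice.

So at most one block has more than one positive weight. In that block, replace $y^j$ by the lightest member of positive weight, and call the result $X$. Then $b\cdot X\le b\cdot y\le B$, and (4) gives $\|\xi\cdot(X-y)\|\le2s$. $\square$

For general $f$, apply Lemma 7 with $g=0$. Then

$$\|\xi\cdot(X-x)\|\le(\sqrt{3K}+2)s\le\frac{13\kappa L_0}{\sqrt K}.$$

By (1), $f$ has Lipschitz constant $f(L_0)/L_0$ on $[L_0,\infty)$. Hence

$$H(x)-H(X)\le\frac{13\kappa}{\sqrt K}f(L_0).\tag{8}$$

Now let $f$ be $R$-regular. By (1), $|f''|\le\Lambda:=Rf(L_0)/L_0^2$ on $[L_0,\infty)$. Write $\nabla H(y)=\mathbb E[f'(M+\xi\cdot y)\xi]$. For any $y,y'\in P$, Taylor's theorem gives

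$$H(y')\ge H(y)+\nabla H(y)\cdot(y'-y)-\frac\Lambda2\|\xi\cdot(y'-y)\|^2.\tag{9}$$

Apply Lemma 7 with $g=(2/\Lambda)\nabla H(x)$. By (9), $H(y)\ge H(x)-\frac32\Lambda Ks^2$.

It remains to pass from $y$ to $X$. Since $\mathbb E\xi=0$ and $M\ge L_0$, the Cauchy–Schwarz inequality and (4) give

$$\begin{aligned}|\nabla H(y)\cdot(X-y)|&=\big|\mathbb E\big[(f'(M+\xi\cdot y)-f'(M))\,\xi\cdot(X-y)\big]\big|\\&\le\Lambda\|\xi\cdot y\|\,\|\xi\cdot(X-y)\|\le\Lambda Ks^2.\end{aligned}$$

By (9) again, $H(X)\ge H(y)-\Lambda Ks^2-2\Lambda s^2\ge H(y)-2\Lambda Ks^2$. Altogether,

$$H(x)-H(X)\le\frac72\Lambda Ks^2=\frac{56R\kappa^2}Kf(L_0).\tag{10}$$

In either case $X$ is feasible and is inspected by the algorithm. By (6) and (7),

$$G(X)\ge H(X)-\eta\,\mathrm{OPT}\ge(1-2\eta)\mathrm{OPT}-(H(x)-H(X)).$$

Since $f(L_0)\le\mathrm{OPT}$, the two ratios follow from (8) and (10). $\square$

### 3.2. Combining sampling with Algorithm 1

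We can now prove the main result.

**Theorem 8.** *Suppose Assumption 1 holds. Let $\epsilon,\gamma\in(0,\frac12]$ and $K_0=1+\kappa^2/\epsilon^2$. There is an algorithm that draws*

$$O\Big(K_0\log\frac{nK_0}\gamma\Big)$$

*samples and returns a feasible set which, with probability at least $1-\gamma$, is a $(1-\epsilon)$-approximate solution of (SP). Its running time is*

$$\big(n(1+\kappa)/\epsilon\big)^{O(K_0)}\operatorname{poly}\big(\log\tfrac1\gamma\big).$$

*If $f$ is $R$-regular for a given $R$, the exponent can be replaced by $O(1+R\kappa^2/\epsilon)$.*

*Proof.* Build (SA) with $\delta=\epsilon/24$, using a single sample if $\kappa=0$. Run Algorithm 1 on it with $4\kappa$ in place of $\kappa$, with $\eta=\epsilon/6$, and with $K=2+\lceil(156\kappa/\epsilon)^2\rceil$. If $f$ is $R$-regular, use $K=2+\lceil2688R\kappa^2/\epsilon\rceil$ when that is smaller.

On the event of Lemma 2, Theorem 6 gives ratio $1-2\epsilon/3$ for (SA). Theorem 3 then gives ratio $1-\epsilon$ for (SP). The time bound follows because $K$ is polynomial in $(1+\kappa)/\epsilon$. $\square$

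**Remark 9.** Under the hypotheses of [1] with a fixed continuous $f$, the parameter $\kappa$ is constant, so Theorem 8 is a PTAS. For each fixed $\alpha'\ge1$ it gives ratio $1-e^{-\alpha'}$ in polynomial time, whatever the values of $\alpha$ and $B$. For $\kappa=0$ it is a fully polynomial scheme, as for the ordinary knapsack problem.

### 3.3. Power utility and values without a floor

For power utility the floors can be dropped. For other utilities it is enough that the values are rarely close to zero.

**Corollary 10.** *In place of Assumption 1, suppose that $\tilde a_i\ge0$ has mean $\mu_i>0$ and variance at most $\kappa^2\mu_i^2$, where $\kappa$ is fixed and the means are unknown. Suppose also that one of the following holds.*

*(a) $f(t)=t^p$ for a fixed $p\in(0,1)$.*

*(b) $\Pr\{\tilde a_i<s\mu_i\}\le\omega(s)$ for all $i$ and $s>0$, where $\omega$ is a fixed function with $\omega(s)\to0$ as $s\to0$.*

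*Then for each fixed $\epsilon>0$, a $(1-\epsilon)$-approximate solution of (SP) can be found in polynomial time, with probability at least $1-\gamma$, from $O(\log(n/\gamma))$ samples.*

*Proof.* Take the coordinatewise median of $O(\log(n/\gamma))$ averages, each over $1+\lceil16\kappa^2\rceil$ samples. As in Lemma 2, with probability at least $1-\gamma/2$ this gives $\nu_i\in[\mu_i/2,2\mu_i]$ for all $i$.

For $\zeta\in(0,\frac12]$, the vector $\tilde a+\zeta\nu$ satisfies Assumption 1 with floors $\zeta\nu_i$ and parameter $2\kappa/\zeta$. Let $F_\zeta\ge F$ be its objective. It suffices to find a constant $\zeta$ with $F_\zeta\le(1+\epsilon/2)F$, and then apply Theorem 8 to $F_\zeta$ with $\epsilon/2$ and $\gamma/2$.

Fix $S\ne\emptyset$. Put $U=\tilde a(S)/\mu(S)$ and $g(u)=f(u\mu(S))/f(\mu(S))$. Then $\mathbb EU=1$, $\mathbb EU^2\le1+\kappa^2$ and $g(\frac12)\ge\frac12$. The Paley–Zygmund inequality gives $\Pr\{U\ge\frac12\}\ge1/(4(1+\kappa^2))$. Hence

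$$\frac{F_\zeta(S)-F(S)}{F(S)}\le8(1+\kappa^2)\,\mathbb E[g(U+2\zeta)-g(U)].$$

In case (a), the expectation is at most $(2\zeta)^p$.

In case (b), put $s=\sqrt\zeta$. The increment of $g$ is always at most $g(2\zeta)\le1$. By (1), it is at most $2\zeta/s$ when $U\ge s$. If $U<s$, the items with $\tilde a_i<2s\mu_i$ carry more than half of $\mu(S)$. By Markov's inequality this has probability at most $2\omega(2s)$. So the expectation is at most $2\sqrt\zeta+2\omega(2\sqrt\zeta)$.

Both bounds tend to 0 with $\zeta$, uniformly in $S$. $\square$

Case (b) covers exponential marginals, and lognormal marginals of bounded shape parameter, with arbitrary scales and arbitrary dependence.

## 4. Lower Bounds

### 4.1. Running time

We use the randomized Gap Exponential Time Hypothesis [17, 18] in the following form.

> **Gap-ETH.** There are constants $\rho,c_*>0$ and $D$ with this property. Among 3-CNF formulas with $m$ clauses and at most $D$ occurrences of each variable, no randomized algorithm with running time $O(2^{c_*m})$ distinguishes, with probability $2/3$, the satisfiable formulas from those in which every assignment violates at least $\rho m$ clauses.

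The bound on occurrences loses no generality, by the linear size reduction in [19].

**Theorem 11.** *Assume Gap-ETH. There are constants $c_0,C_0>0$ such that the following holds for all fixed $\kappa,\epsilon>0$. In each case below, no algorithm with running time $O(n^{c_0K})$ achieves ratio $1-\epsilon$ with probability $2/3$ on all instances that satisfy Assumption 1 with $\ell_i=1$.*

*(a) $\epsilon\le c_0$, $K:=\kappa^2/\epsilon^2\ge C_0$, and $f$ is a suitable strictly increasing utility with two linear pieces, depending on $\kappa$ and $\epsilon$.*

*(b) $f(t)=t^p$ with rational $p\in(0,1)$, $R=p(1-p)$, $\epsilon\le c_0R$, and $K:=R\kappa^2/\epsilon\ge C_0$.*

In both cases $f(1)=1$, so the hard instances satisfy the hypotheses of [1].

*Proof.* We first turn a formula into a covering problem. For each clause $C$, the ground set $V$ contains an element $C$, together with elements $(C,x,0)$, $(C,x,1)$ and $(C,x,*)$ for each variable $x$ of $C$. Thus $m\le|V|\le10m$.

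Call the clauses and the occurring variables *objects*. Each object has at most eight *options*, which are subsets of $V$.

- A variable $x$ has, for each $\beta\in\{0,1\}$, the option $\{(C,x,\beta),(C,x,*):C\text{ contains }x\}$.
- A clause $C$ has, for each satisfying assignment $\pi$ of its variables, the option $\{C\}\cup\{(C,x,1-\pi(x)):x\text{ in }C\}$.

The options of one object have a common size between 1 and $\max\{2D,4\}$. These sizes sum to $|V|$ over all objects. A satisfying assignment selects one option per object, and these options partition $V$.

Conversely, suppose a list of options has total size at most $|V|$ and leaves $u$ elements uncovered. Then at most $u$ elements are covered more than once. So all but at most $2u$ clauses have each of their elements covered exactly once.

For such a clause $C$, the list has exactly one option $\pi$ of $C$ and exactly one option $\beta_x$ of each of its variables, and exact coverage forces $\beta_x=\pi(x)$. Thus the values $\beta_x$ satisfy all these clauses. If every assignment violates at least $\rho m$ clauses, it follows that $u\ge\rho'|V|$, where $\rho'=\rho/20$.

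We next build the knapsack instance. Let $h$ be a constant integer chosen below, and let $k=\lfloor\kappa^2h/8\rfloor$. For large $m$, split the objects into $k$ groups, each of total size between $|V|/(2k)$ and $2|V|/k$.

Create an item $i$ for each group and each choice of pairwise disjoint options, one per object of the group. Let $A_i$ be the union of these options. There are $n\le k\,2^{60m/k}$ items. Put $b_i=|A_i|$ and $B=|V|$. Draw $e_1,\dots,e_h$ independently and uniformly from $V$, and set

$$\tilde a_i=2k\Big(\frac{|A_i|}{|V|}+\frac{|\{r:e_r\in A_i\}|}h\Big).$$

Then $\tilde a_i\ge1$ and $\operatorname{Var}[\tilde a_i]\le8k/h\le\kappa^2$. If the formula is satisfiable, some feasible set partitions $V$. Its value is always $4k$, so the optimum is at least $f(4k)$.

We claim that $F(S)<(1-\epsilon)f(4k)$ whenever a feasible $S$ leaves at least $\rho'|V|$ elements uncovered. Let $Y_r$ count the items of $S$ that contain $e_r$. Then $\mathbb EY_r\le1$ and $\Pr\{Y_r=0\}\ge\rho'$.

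Using auxiliary randomness, independently for each $r$, choose an event of probability exactly $\rho'$ inside $\{Y_r=0\}$. Let $Z_r$ be the indicator of its complement, so that $\mathbb E[Y_r\mid Z_r]\le Z_r/(1-\rho')$. Put

$$g(w)=\frac{f(2k(1+w))}{f(4k)},\qquad W=\frac{\sum_rZ_r}{h(1-\rho')}.$$

By monotonicity and the conditional Jensen inequality,

$$\frac{F(S)}{f(4k)}\le\mathbb E\,g\Big(\frac1h\sum_rY_r\Big)\le\mathbb Eg(W).$$

The variable $W$ has mean 1 and standard deviation at least $v=\sqrt{\rho'/h}$. By the central limit theorem, $\Pr\{W\le1-v\}\ge1/10$ for all $h\ge h_0$, where $h_0\ge1$ depends only on $\rho$. The function $\psi(w)=1+g'(1)(w-1)-g(w)$ is nonnegative, and is nonincreasing on $[0,1]$. Therefore

$$1-\mathbb Eg(W)=\mathbb E\psi(W)\ge\psi(1-v)/10.$$

In case (a), take $f(t)=\min\{t,\ t/2+2k\}$, which gives $\psi(1-v)=v/4$. Choose $h=\lfloor\rho'/(41\epsilon)^2\rfloor$.

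In case (b), $-g''\ge R/4$ on $[0,1]$, which gives $\psi(1-v)\ge Rv^2/8$. Choose $h=\lfloor R\rho'/(81\epsilon)\rfloor$.

In both cases $h\ge h_0$ if $c_0$ is small enough, and $\psi(1-v)/10>\epsilon$. This proves the claim. If $C_0$ is large enough, we also have $k\ge c_1K$ for a constant $c_1>0$ depending only on $\rho$.

Run the supposed algorithm, and accept if its output is feasible and leaves fewer than $\rho'|V|$ elements uncovered. A satisfiable formula is accepted with probability at least $2/3$. A formula of the other kind is never accepted. A sample can be generated in time $n\operatorname{poly}(m)$, so the total time is

$$n^{c_0K+1}\operatorname{poly}(m)\le2^{60m(c_0+1/C_0)/c_1}\operatorname{poly}(m).$$

For small $c_0$ and large $C_0$, this contradicts Gap-ETH. $\square$

### 4.2. Sample size

The next bound is unconditional and follows from a standard change of measure.

**Theorem 12.** *Let $n\ge2$, $0<\gamma\le\frac12$ and $0<\epsilon\le\min\{\kappa,1\}/12$. Suppose an algorithm draws $N$ samples and achieves ratio $1-\epsilon$ with probability $1-\gamma$ on all $n$-item instances with $f(t)=t$ that satisfy Assumption 1 with $\ell_i=1$. Then*

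$$N\ge\frac{\kappa^2}{172\,\epsilon^2}\ln\frac n{16\gamma}.$$

*Proof.* Let $b_i=B=1$, and put

$$q=\frac1{4\max\{1,\kappa^2\}},\qquad t=\frac\kappa{\sqrt{2q}},\qquad q'=q+\frac{4\epsilon}t.$$

Then $tq=\min\{\kappa,1\}/\sqrt8\ge4\epsilon$, so $q'\le2q\le\frac12$.

Under the distribution $Q_0$, the values are independent, and each equals $1+t$ with probability $q$ and 1 otherwise. The distribution $Q_j$ is the same, except that item $j$ uses $q'$. All variances are at most $2qt^2=\kappa^2$. Under $Q_j$, item $j$ has mean below 2 and exceeds every other mean by $4\epsilon$. So $\{j\}$ is the only acceptable output.

The Kullback–Leibler divergence between $N$ samples of $Q_0$ and of $Q_j$, in either order, is at most

$$\frac{N(q'-q)^2}{q(1-q)}\le\frac{43N\epsilon^2}{\kappa^2}.$$

If an event has probabilities $u$ and $v$ under two distributions, their divergence is at least $u\ln(1/v)-\ln2$. Choose $j$ such that $\{j\}$ is output with probability at most $1/n$ under $Q_0$. Applying this bound to that event, and in the other order to its complement, gives

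$$\frac{43N\epsilon^2}{\kappa^2}\ge\frac12\ln n-\ln2\qquad\text{and}\qquad\frac{43N\epsilon^2}{\kappa^2}\ge\frac12\ln\frac1\gamma-\ln2.$$

Averaging the two proves the theorem. $\square$

When also $n\ge\kappa/\epsilon$, this matches the sample size of Theorem 8 up to a constant factor.

### 4.3. General increasing submodular functions

Finally, let $F$ be any strictly increasing submodular function with $F(\emptyset)=0$, given by a value oracle, and suppose that every item fits in the knapsack. For an optimal set $S^*$, Yu and Ahmed define

$$\alpha=\max_{i\notin S^*}\frac{F(S^*\cup\{i\})-F(\{i\})}{F(S^*)-F(\{i\})}.$$

We read a zero denominator as $\alpha=\infty$. Theorem 6 of [1] would give ratio $1-e^{-\alpha_0}$ with polynomially many queries whenever $\alpha\ge\alpha_0$. Its proof assumes that the greedy partial solutions contain the item attaining this maximum, which need not be so.

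**Proposition 13.** *Fix $\alpha_0>1$. On instances with $\alpha\ge\alpha_0$, the best constant ratio of a deterministic algorithm with polynomially many value queries is $\max\{1-1/e,\ 1-1/\alpha_0\}$. This is strictly less than $1-e^{-\alpha_0}$.*

*Proof.* By submodularity, the numerator in the definition of $\alpha$ is at most $F(S^*)$. So the best singleton has value at least $(1-1/\alpha_0)F(S^*)$. Sviridenko's algorithm [20] achieves $1-1/e$.

For the converse we use the theorem of Nemhauser and Wolsey [21]. It says that no deterministic algorithm with polynomially many value queries achieves a constant ratio above $1-1/e$ for $\max\{H(S):|S|\le k\}$, where $H$ is nondecreasing and submodular with $H(\emptyset)=0$. After adding a tiny multiple of $|S|$, we may take $H$ strictly increasing. Let $O$ be its optimum.

Suppose some ratio $\beta\le1$ above the stated maximum were attainable. Give the original items weight 1, set $B=k$, and add an item $z$ of weight $k$. Define

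$$F(S)=H(S\setminus\{z\})+\theta\,\mathbf 1[z\in S].$$

If $1-1/\alpha_0\le\theta/O<\beta$, the optimum is still $O$, and the item $z$ shows that $\alpha\ge O/(O-\theta)\ge\alpha_0$. The algorithm cannot return $\{z\}$, so it returns a $\beta$-approximate solution for $H$.

Since $O$ is within a factor $k$ of the best singleton value of $H$, a geometric grid of logarithmically many values contains a suitable $\theta$. Try them all, stop each run at its query bound, and keep the best feasible set of original items. This contradicts [21]. The last assertion holds because $e^{\alpha_0}>\max\{e,\alpha_0\}$. $\square$
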